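\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sn}{\widehat S_n}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Io}{\widetilde I_0}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How Many Profile Likelihood Evaluations Are Necessary\\ for Efficient Semiparametric Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each evaluation of a profile likelihood requires a new fit of the nuisance parameter. We determine how many evaluations the best possible algorithm needs to produce an efficient estimate of a $d$-dimensional parameter. Let $D$ be the cost of one Newton--Raphson iteration: $D=(d+1)(d+2)/2$ if an evaluation returns a value, and $D=d+1$ if it also returns the gradient. We show that (a) from an $n^\psi$-consistent start with $\psi>1/4$, exactly $D$ evaluations are necessary and sufficient; (b) for general $\psi$ the minimal number is of order $D\{1+\log(1/\psi)/\log d\}$, and we find the leading constant as $d$ grows; (c) with no initial estimate it is $D\log\log n/\log d$, up to a factor that tends to one as $d$ grows, whereas $3d+2$ evaluations suffice in analytic parametric models. The lower bounds hold for all adaptive randomized algorithms with exact evaluations, already in exponential regression with an unspecified covariate distribution. They also determine, asymptotically in $d$, the best order of convergence per evaluation for derivative-free and gradient-based minimization.
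\end{abstract}

\section{Introduction}

Consider a semiparametric model with a parameter of interest $\theta\in\Theta\subset\R^d$ and a nuisance parameter $\eta$. Efficient estimates of $\theta$ are usually computed from the (generalized) log-profile likelihood
\[
\Sn(\theta)=\log lik_n(\theta,\widehat\eta(\theta)),
\]
where $\widehat\eta(\theta)$ is a nuisance estimate fitted with $\theta$ held fixed \cite{sw92,mv00}. The appeal of this approach is that no formula for the efficient score is needed. Its cost lies in refitting $\widehat\eta(\theta)$ at every new value of $\theta$. The algorithms that use $\Sn$ in this way have the following form.

\medskip
\noindent{\it General Profile Likelihood Procedure}
\begin{itemize}
\item[I.] Receive an initial estimate $\widehat\theta_n^{(0)}$, if one is available.
\item[II.] Choose a point $z\in\Theta$, using everything seen so far.
\item[III.] Evaluate $\Sn$ at $z$.
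\item[IV.] After $N$ repetitions of II--III, report an estimate $T_n$.
\end{itemize}

Cheng \cite{c07,c10} asked how much of this work is really needed. He calculated numbers of Newton--Raphson (NR) iterations that suffice for efficiency, in terms of the rate $n^{-\psi}$ of $\widehat\theta_n^{(0)}$ and the rate $n^{-r}$ of $\widehat\eta$. Related counts for parametric and moment models appear in \cite{r88,a97,f23}. These results are upper bounds for particular algorithms. Moreover, one NR iteration consists of many nuisance fits, because the information matrix is estimated by numerical differentiation. This leaves room for quasi-Newton updates, random directions, or high order interpolation through all earlier points to do much better.

In this paper we find the minimal number of evaluations over all procedures of the form I--IV. Write $D$ for the number of evaluations in one NR iteration. Our findings are as follows.
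\begin{itemize}
\item[(a)] If $\psi>1/4$, the minimal number is exactly $D$. Not one evaluation can be saved, even from a $\sqrt n$-consistent start.
\item[(b)] In general, for large $d$, the necessary and sufficient work is that of about
\[
1+\left\lfloor\frac{\log(1/\psi)}{\log d}\right\rfloor
\]
NR iterations. The nuisance rate $r\in(1/4,1/2]$ plays no role. For small $\psi$, NR is more expensive than necessary by a factor of order $\log d$, and no larger saving is possible.
\item[(c)] Without an initial estimate, the work of about $\log\log n/\log d$ iterations is necessary and sufficient. In an analytic parametric model, $3d+2$ evaluations suffice.
\end{itemize}

The main contribution is the lower bound. The algorithm that attains it reuses each estimated information matrix for several steps. That idea is due to Traub \cite{t64} and Shamanskii \cite{s67}; see \cite{dcj23} for a recent treatment. Brent \cite{b72,b73} optimized such methods for systems of equations and raised the question of the best possible efficiency. In one dimension, optimal orders of convergence are classical \cite{bww73}. In several dimensions they have been studied for prescribed patterns of information \cite{w74,j79}. It is also known that minimizing a quadratic can require of order $d$ gradients \cite{ny83,bhsw20}, and that methods given whole Hessians need of order $\log\log(1/\epsilon)$ steps to reach accuracy $\epsilon$ \cite{ny83,ass19}. These two bounds cannot simply be multiplied, since their product exceeds the true cost by a factor of order $\log d$. We know of no earlier lower bound with the correct joint dependence on dimension and accuracy.

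Section 2 gives the setting. Section 3 describes the algorithm, and Section 4 shows that it is optimal. Section 5 treats estimation without an initial estimate. The proofs are in the Appendix.

\section{Preliminary}

The data are i.i.d., the dimension $d\geq2$ is fixed as $n\to\infty$, and $\theta_0$ is an interior point of the compact set $\Theta$. Limits in $d$ are taken after the limit in $n$. Let $\widetilde\ell_0$ be the efficient score and $\Io$ the efficient information, assumed nonsingular. With $\Pn$ the empirical measure, put
\[
\bar\theta_n=\theta_0+\Io^{-1}\Pn\widetilde\ell_0 .
\]
An estimate $T_n$ is {\it efficient} if $T_n-\bar\theta_n=o_P(n^{-1/2})$, and {\it $n^\psi$-consistent} if $T_n-\theta_0=O_P(n^{-\psi})$. We write $|\cdot|$ for Euclidean and Frobenius norms, $e_i$ for the unit vectors, and $\preceq$ for the order on symmetric matrices.

We consider two kinds of evaluation. In {\it setting V}, step III returns $\Sn(z)$. This is appropriate when the profile likelihood is not known to be smooth. In {\it setting G}, it returns both $\Sn(z)$ and $\nabla\Sn(z)$. Define
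\[
(D,D')=\begin{cases}\big((d+1)(d+2)/2,\ d+1\big)&\text{in setting V},\\ (d+1,\ 1)&\text{in setting G}.\end{cases}
\]
Thus $D'$ evaluations give a numerical gradient, and $D$ give a numerical gradient and Hessian. Unless we say otherwise, each result holds in both settings.

A {\it procedure} may depend on $n$, $\psi$, $\Theta$ and an independent random seed. Its points and its output are arbitrary measurable functions of what it has seen. Evaluations are exact, and all other computation is free. The procedure sees the data only through steps I and III.

Let
\[
R_n(\theta)=n^{-1}\{\Sn(\theta)-\Sn(\theta_0)\}-(\theta-\theta_0)'\Pn\widetilde\ell_0+\tfrac12(\theta-\theta_0)'\Io(\theta-\theta_0).
\]
We use the following expansion condition.
\begin{itemize}
\item[E.] There is an $r\in(1/4,1/2]$ such that, for each sequence $\rho_n\to0$, some $L_n=O_P(1)$ satisfies, for all $|\theta-\theta_0|\leq\rho_n$,
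\begin{align*}
|R_n(\theta)|&\leq L_n\big(|\theta-\theta_0|^3+n^{-2r}|\theta-\theta_0|\big)&&\text{in setting V},\\
|\nabla R_n(\theta)|&\leq L_n\big(|\theta-\theta_0|^2+n^{-2r}\big)&&\text{in setting G}.
\end{align*}
\end{itemize}
The first line is Condition I2 of \cite{c10}, written with a supremum in place of an arbitrary consistent sequence. It was established in \cite{ck08} for profile likelihoods with nuisance rate $n^{-r}$. The second line implies the first, and follows from Condition G of \cite{c10} with $r=g$.

For $0<\psi\leq1/2$, let $N^*(\psi,d)$ be the smallest $N$ for which some procedure with $N$ evaluations is efficient in every model satisfying Condition E, from every $n^\psi$-consistent initial estimate.

\section{Efficient Estimation with Few Evaluations}

Given a current estimate $x$ and a step size $h$, define in setting V
\begin{align}
\widehat I_{ij}&=-\frac{\Sn(x+he_i+he_j)-\Sn(x+he_i)-\Sn(x+he_j)+\Sn(x)}{nh^2},\label{Ihat}\\
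\widehat g_i&=\frac{\Sn(x+he_i)-\Sn(x)}{nh}+\frac h2\widehat I_{ii}.\label{ghat}
\end{align}
In setting G, use instead $\widehat Ie_j=-\{\nabla\Sn(x+he_j)-\nabla\Sn(x)\}/(nh)$ and $\widehat g=\nabla\Sn(x)/n$. The update is
\begin{equation}\label{update}
x^+=x+\widehat I^{-1}\widehat g .
\end{equation}
A {\it full step} computes $\widehat I$ and $\widehat g$, and costs $D$ evaluations. A {\it short step} keeps the previous $\widehat I$ and costs $D'$. If $\widehat I$ is singular or a point falls outside $\Theta$, the procedure stops with an arbitrary output.

Fix $k\geq1$. A {\it cycle} starting with step size $h$ consists of a full step of size $h$, followed by short steps of sizes $h^2,\ldots,h^k$. The next cycle starts with step size $h^{k+1}$. We begin at $x=\widehat\theta_n^{(0)}$ with $h=n^{-\psi}$, and stop as soon as the next step size would be smaller than $n^{-1/2}$.

\begin{theorem}\label{upper}
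Suppose that Condition E holds and that $\widehat\theta_n^{(0)}$ is $n^\psi$-consistent, with $0<\psi\leq1/2$. Then the above procedure is efficient. Consequently, for every $k\geq1$,
\begin{equation}\label{ub}
N^*(\psi,d)\leq\{D+(k-1)D'\}\left(1+\left\lfloor\frac{\log\{1/(2\psi)\}}{\log(k+1)}\right\rfloor\right).
\end{equation}
\end{theorem}

The procedure does not need to know $r$. The last term in (\ref{ghat}) allows the step size to be as large as the current error, which is why no smoothness of $\Sn$ is needed in setting V.

\medskip
\noindent{\it Example 1: Cox Model under Current Status Data.}
The profile likelihood is computed numerically by isotonic methods. Under the assumptions of \cite{ck08}, it satisfies Condition E in setting V with $r=1/3$. From an $n^{1/4}$-consistent start, one full step and one short step give an efficient estimate.

\medskip
\noindent{\it Example 2: Conditionally Exponential Models.}
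With kernel estimation of $\eta$, Condition E holds in setting G, with $r$ determined by the bandwidth \cite[Section 4.1]{c10}. For $\psi=1/4$ and $r=151/600$, Table 3 of \cite{c10} calls for eight NR iterations when the information is obtained by differencing gradients. By Theorem \ref{upper}, a total of $d+2$ evaluations is enough.

\begin{center}
Table 1. {\it The bound (\ref{ub}) for $d=20$}\\[4pt]
\begin{tabular}{llccc}
\hline\hline
&&$\psi=1/3$&$\psi=1/4$&$\psi=1/16$\\
\hline
Setting V&$k=1$ (NR)&231&462&924\\
&best $k$&231&252&378\\
Setting G&$k=1$ (NR)&21&42&84\\
&best $k$&21&22&28\\
\hline
\end{tabular}
\end{center}

\section{The Minimal Number of Evaluations}

Our lower bound holds in a single familiar model, which the procedure is allowed to know.

\medskip
\noindent{\it Example 3: Exponential Regression.}
Let $\Theta=[-1/4,1/4]^d$. The covariate $W$ has an unspecified distribution $G$ on the simplex $\Delta=\{w\geq0:\sum_iw_i\leq1\}$. Given $W$, the response $Y$ is exponential with rate $\exp(\theta'W+\lambda)$. The nuisance parameter is $(\lambda,G)$. This is the exponential model of \cite[Example 3]{c10} with a single stratum, and as there we use the likelihood conditional on the covariates. Maximizing over $\lambda\in\R$ gives
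\begin{equation}\label{prof}
\Sn(\theta)=-n\log f_n(\theta)-n,\qquad f_n(\theta)=\Pn\big[Ye^{\theta'(W-\bar W)}\big],
\end{equation}
where $\bar W=\Pn W$. Here $\widetilde\ell_0=(W-EW)(1-Ye^{\theta_0'W+\lambda_0})$ and $\Io=\Cov(W)$. Let $\mathcal P$ be the set of laws with $|\theta_0|\leq1/8$, $|\lambda_0|\leq1$ and $\Cov(W)\succeq(d+2)^{-3}I/2$. Condition E holds throughout $\mathcal P$ with $r=1/2$, hence with every smaller $r$; see Lemma \ref{regular}.

\medskip
For integers $1\leq m\leq D-2$, define
\[
A_m=\frac{100\,d}{(1-m/D)^{2}}.
\]

\begin{theorem}\label{lower}
Let $0<\psi\leq1/2$ and $1\leq m\leq D-2$. In Example 3, let $\widehat\theta_n^{(0)}$ be any estimate with values in the grid $n^{-\psi}\mathbb Z^d\cap\Theta$ that is $n^\psi$-consistent under each law in $\mathcal P$. A procedure that starts from $\widehat\theta_n^{(0)}$, makes $N$ evaluations, and is efficient under each law in $\mathcal P$ must have
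\begin{equation}\label{lb}
N\geq D+m\left\lfloor\frac{\log\{1/(2\psi)\}}{\log A_m}\right\rfloor .
\end{equation}
In particular, $N^*(\psi,d)$ satisfies (\ref{lb}).
\end{theorem}

The grid serves only to keep the initial estimate from being more accurate than stated. No uniformity over $\mathcal P$ is required of the procedure. The proof shows that a procedure violating (\ref{lb}) is inefficient at almost every law in a finite-dimensional subfamily. Combining the two theorems gives our main result.

\begin{corollary}\label{main}
\begin{itemize}
\item[(i)] If $1/4<\psi\leq1/2$, then $N^*(\psi,d)=D$.
\item[(ii)] For all $d\geq2$ and $0<\psi\leq1/2$, the ratio of $N^*(\psi,d)$ to $D\{1+\log(1/\psi)/\log d\}$ lies between two positive absolute constants.
\item[(iii)] Let $d\to\infty$ and $\log(1/\psi)/\log d\to\ell\in[0,\infty]$. If $\ell$ is finite and not a positive integer, then $N^*(\psi,d)/D\to1+\lfloor\ell\rfloor$. If $\ell=\infty$, then $N^*(\psi,d)\sim D\log(1/\psi)/\log d$.
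\end{itemize}
\end{corollary}

The proof of Theorem \ref{lower} follows the perturbations of $f_n$ that are invisible to the evaluations made so far. Their gradients at the minimizer form an ellipsoid, which describes the remaining uncertainty about the minimizer. For most data sets, the Hessian of an invisible perturbation maps each ellipsoid into a controlled multiple of the next one. A matrix inequality (Lemma \ref{ellipsoid}) shows that ellipsoids with this property cannot shrink quickly. This limits the progress made by any block of fewer than $D$ evaluations. At the end of a block, some invisible perturbation is still not too small at the minimizer. Multiplying it by quadratics supplies the perturbations for the next block.

\begin{remark}
The lower bound concerns procedures that reach the data only through $\Sn$. If a formula for $\Io$ can be estimated directly from the data, full steps are unnecessary. Theorem \ref{lower} therefore measures the cost of working without such a formula. It does not assert that every semiparametric model is as hard as Example 3.
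\end{remark}

\section{Initial Estimate}

We now count the total work when no initial estimate is given. We need a global condition.
\begin{itemize}
\item[U.] For each $\rho>0$ there is a $\beta>0$ such that $\sup_{|\theta-\theta_0|\geq\rho}\Sn(\theta)\leq\Sn(\theta_0)-\beta n$ with probability tending to one.
\end{itemize}
Call a sequence of laws, one for each $n$, {\it regular} if E and U hold along it, $\theta_0$ stays away from the boundary of $\Theta$, and $\Io$ and $\Io^{-1}$ stay bounded. Every sequence in $\mathcal P$ is regular. Define
\[
a^-=\max_{1\leq m\leq D-2}\frac m{\log A_m},\qquad a^+=\min_{k\geq1}\frac{D+(k-1)D'}{\log(k+1)} .
\]

\begin{theorem}\label{scratch}
Suppose that no initial estimate is given.
\begin{itemize}
\item[(i)] Some procedure with at most $\{a^++o(1)\}\log\log n$ evaluations is efficient along every regular sequence.
\item[(ii)] If $0<a<a^-$, then for every procedure with at most $a\log\log n$ evaluations there is a sequence in $\mathcal P$ along which $P(|T_n-\theta_0|>n^{-\epsilon})\to1$ for all $\epsilon>0$.
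\item[(iii)] As $d\to\infty$, both $a^-$ and $a^+$ are $\{1+o(1)\}D/\log d$.
\end{itemize}
\end{theorem}

The same proof applies to numerical optimization. Let $\mathcal C$ be the class of analytic functions on $[-1/4,1/4]^d$ whose minimizer has norm at most $1/8$, whose Hessian is at least $c^{-1}I$, and whose second and third derivatives are bounded by $c$. Here $c$ is a sufficiently large constant depending on $d$.

\begin{corollary}\label{numerical}
Let $N(\epsilon)$ be the smallest number of evaluations with which a randomized method locates the minimizer of each $f\in\mathcal C$ to within $\epsilon$, with probability at least $1/2$. As $\epsilon\to0$, all limit points of $N(\epsilon)/\log\log(1/\epsilon)$ lie in $[a^-,a^+]$.
\end{corollary}

In this worst-case sense, the best order of convergence per evaluation is $1+\{2+o(1)\}d^{-2}\log d$ for derivative-free methods. It is $1+\{1+o(1)\}d^{-1}\log d$ for gradient methods, including all quasi-Newton methods.

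Parametric models behave very differently. Theorem 6 of \cite{c10} proposes a random search whose size does not grow with $d$. Selecting the best point cannot give the rate stated there when $d\geq2$, because the nearest of $n^\psi$ uniform draws lies at distance of order $n^{-\psi/d}$ from $\theta_0$. When there is no nuisance parameter, however, a very small random search does succeed if the observed values are matched to their expectations.

\begin{theorem}\label{param}
Let $\{p_\theta:\theta\in O\}$ be an identifiable parametric model, where $O\supset\Theta$ is open and connected, and let $\Sn$ be its log-likelihood. Suppose that $E_\theta\log^2p_z(X)<\infty$, that $\mu(\theta,z)=E_\theta\log p_z(X)$ is real analytic on $O\times O$, that the Fisher information equals $-\nabla_z^2\mu(\theta,\theta)$ and is nonsingular, and that Condition E holds in setting V. Then, for almost every $(z_1,\ldots,z_{2d+1})\in\Theta^{2d+1}$, a minimizer over $\Theta$ of
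\[
\sum_{i=1}^{2d+1}\{n^{-1}\Sn(z_i)-\mu(\theta,z_i)\}^2
\]
is $\sqrt n$-consistent, and $d+1$ further values of $\Sn$ give an efficient estimate.
\end{theorem}

The dimension count behind this theorem is that of Sontag \cite{s02}. Its use for estimation by matching random statistics was proposed by Shalizi \cite{s21}.

\bigskip
\begin{center}{\Large\bf APPENDIX}\end{center}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\subsection{Notation for the Lower Bounds}

Fix an integer $J\geq1$ and put $q=2J$. In the lower bound proofs, $c$ denotes positive constants depending only on $d$, and $C$ denotes positive numbers at most $(2J)^c$. Both may change from line to line. For $1\leq j\leq J$, let
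\[
\mathcal W_j=\Big\{w\in q^{-1}\mathbb Z^d:\ w\geq0,\ \sum_iw_i\leq j/J\Big\},\qquad p=\#\mathcal W_J\leq(2J+1)^d .
\]
The uniform law on $\mathcal W_J$ is a mixture of scaled multinomial laws, with the vector of cell probabilities uniform on $\Delta$. It therefore has mean $b_0=(1,\ldots,1)'/(d+1)$. Its covariance is at least that of the uniform law on $\Delta$, which is at least $(d+2)^{-3}I$.

Let $\mathcal V=[(1-c_0)/p,(1+c_0)/p]^{\mathcal W_J}$. For $v\in\mathcal V$, let $\theta_v$ minimize $\sum_wv_we^{\theta'(w-b_0)}$. This function is strongly convex on $\Theta$, uniformly in $J$ and $v$, and its gradient at zero is $O(c_0)$. We may thus fix $c_0\leq1/10$, depending only on $d$, so that $|\theta_v|\leq1/8$. Define a law $P_v$ in Example 3 by $\theta_0=\theta_v$ and
\[
e^{-\lambda_0}=\sum_wv_we^{\theta_v'w},\qquad G\{w\}=v_we^{\theta_v'w+\lambda_0}.
\]
Then $1/(2p)\leq G\{w\}\leq2/p$, so $P_v\in\mathcal P$. Moreover,
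\begin{equation}\label{means}
E_vW=b_0,\qquad E_v[Y1\{W=w\}]=v_w .
\end{equation}
Under $P_v$, the function in (\ref{prof}) is $f_n(\theta)=\sum_w\tau_we^{\theta'(w-\bar W)}$, where $\tau_w=\Pn[Y1\{W=w\}]$.

\subsection{Useful Lemmas}

Lemma \ref{ellipsoid} is the key to the lower bound. Lemmas \ref{regular} and \ref{transfer} connect it with the statistical model.

\begin{lemma}\label{ellipsoid}
Let $\Sigma_0\succeq\cdots\succeq\Sigma_M$ be positive definite $d\times d$ matrices whose successive differences have rank at most one. Let $B_1,\ldots,B_s$ be symmetric matrices, orthonormal in the Frobenius inner product, such that
\[
\sum_{i=1}^sB_i\Sigma_tB_i\preceq R\,\Sigma_{t+1},\qquad 0\leq t<M .
\]
Then
\[
\log\frac{\lambda_{\min}(\Sigma_0)}{9\lambda_{\max}(\Sigma_M)}\leq\frac{8Md}{s}\{1+\log(1+R)\}.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is positive. Take $x\in[3\lambda_{\max}(\Sigma_M),\lambda_{\min}(\Sigma_0)/3]$ and put $P_t=I-x(\Sigma_t+xI)^{-1}$. Then $P_t-P_{t+1}=u_tu_t'$ for some vector $u_t$. Since $u_tu_t'\preceq P_t$, we have $|u_t|\leq1$ and $u_tu_t'\preceq\Sigma_t/x$. Also
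\[
\sum_{t<M}u_tu_t'=P_0-P_M\succeq I/2,\qquad \sum_{l\leq t}u_lu_l'\preceq I-P_{t+1}.
\]
With $K_t=\sum_iB_iu_tu_t'B_i$, the symmetry of the $B_i$ gives
\[
\frac s4\leq\sum_i\sum_{l,t}(u_l'B_iu_t)^2\leq2\sum_i\sum_{l\leq t}(u_l'B_iu_t)^2\leq2\sum_t\tr\{(I-P_{t+1})K_t\}.
\]
For a unit vector $y$, Bessel's inequality gives $y'K_ty=\sum_i\langle B_i,yu_t'\rangle^2\leq1$. The hypothesis gives $K_t\preceq R\Sigma_{t+1}/x$. Computing the trace in an eigenbasis of $\Sigma_{t+1}$, with eigenvalues $\mu_{t1},\ldots,\mu_{td}$, we obtain
\[
\frac s8\leq\sum_{t<M}\sum_{l=1}^d\frac{x}{x+\mu_{tl}}\min\Big(1,\frac{R\mu_{tl}}x\Big).
\]
Integrate over the stated range of $x$ against $dx/x$. Splitting at $x=R\mu_{tl}$ shows that each summand has integral at most $\log(1+R)+1$ over $(0,\infty)$.
\end{proof}

\begin{lemma}\label{regular}
Along every sequence in $\mathcal P$, Conditions E and U hold with $r=1/2$, and the maximizer $\widehat\theta_n$ of $\Sn$ over $\Theta$ is efficient.
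\end{lemma}

\begin{proof}
Up to an affine term, $-\Sn/n$ is the cumulant generating function of a measure on $\Delta$. Its third derivatives are therefore bounded, and its Hessians at any two points of $\Theta$ are within a constant factor of each other. The variable $\varepsilon=Ye^{\theta_0'W+\lambda_0}$ is standard exponential and independent of $W$. Hence, uniformly over $\mathcal P$,
\[
n^{-1}\nabla\Sn(\theta_0)=\bar W-\frac{\Pn W\varepsilon}{\Pn\varepsilon}=\Pn\widetilde\ell_0+O_P(n^{-1}),\qquad n^{-1}\nabla^2\Sn(\theta_0)=-\Io+O_P(n^{-1/2}).
\]
Taylor's formula gives $|\nabla R_n(\theta)|\leq O_P(1)(|\theta-\theta_0|^2+n^{-1})$ on $\Theta$, which is E. With probability tending to one, $\Sn/n$ is uniformly strongly concave on $\Theta$. This gives U and $\widehat\theta_n-\theta_0=O_P(n^{-1/2})$. The equation $\nabla\Sn(\widehat\theta_n)=0$ then gives $\widehat\theta_n-\bar\theta_n=O_P(n^{-1})$.
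\end{proof}

\begin{lemma}\label{transfer}
Draw $v$ uniformly from $\mathcal V$, and then draw the data from $P_v$. Suppose that $J\leq\log n$ and $1\leq K\leq\log n$. For large $n$ there is an event $\Omega$, of probability at least $1-c/K^2-o(1)$, with the following properties. On $\Omega$, all $\tau_w$ lie in $(1/(3p),3/p)$ and $\nabla f_n(\widehat\theta_n)=0$. For any Borel sets $\mathcal B_b\subset\R^p$, $b\in\Delta$,
\[
P(\Omega,\ \tau\in\mathcal B_{\bar W})\leq(CK)^{p+d}\sup_b\Leb(\mathcal B_b).
\]
\end{lemma}

\begin{proof}
Let $n_w$ be the number of observations with $W=w$. Let $\Omega$ be the event that
\[
\min_wn_w\geq n/(4p),\qquad |\tau-v|\leq K/\sqrt n,\qquad |\bar W-b_0|\leq K/\sqrt n .
\]
The probability bound follows from (\ref{means}) and Chebyshev's inequality. On $\Omega$ the $\tau_w$ lie in the stated range, and $\nabla f_n(\theta_v)=o(1)$. By strong convexity, $f_n$ has its minimum in the interior of $\Theta$.

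Fix $v$, and condition on the counts at all points except $0,e_1,\ldots,e_d$. The remaining $d+1$ counts are multinomial with comparable cell probabilities, and they are determined by $\bar W$. On $\Omega$ their total is at least $n/(4p)$. By Stirling's formula,
\[
P_v\{\bar W=b,\ \min_wn_w\geq n/(4p)\}\leq Cn^{-d/2}.
\]
Given such counts, the $\tau_w$ are independent gamma variables with densities at most $cn/\sqrt{n_w}\leq C\sqrt n$. For fixed $\tau$, the values of $v$ compatible with $\Omega$ have volume at most $(2K/\sqrt n)^p$, while $\Leb(\mathcal V)\geq C^{-p}$. Therefore
\[
P(\Omega,\ \bar W=b,\ \tau\in\mathcal B_b)\leq n^{-d/2}(CK)^p\Leb(\mathcal B_b).
\]
On $\Omega$ the vector $\bar W\in(nq)^{-1}\mathbb Z^d$ takes at most $(CK\sqrt n)^d$ values. Sum over them.
\end{proof}

We also use a theorem of Khovanskii \cite[Chapter I]{k91}. Consider $k$ equations in $k$ real unknowns. Suppose that they are polynomials, of degrees $m_1,\ldots,m_k$, in the unknowns and in $l$ exponentials of real linear forms. Then the number of solutions with nonsingular Jacobian is at most
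\begin{equation}\label{khov}
2^{l(l-1)/2}\,m_1\cdots m_k\,(1+m_1+\cdots+m_k)^l .
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

Up to a constant in $\theta$,
\[
n^{-1}\Sn(\theta)=-\tfrac12(\theta-\bar\theta_n)'\Io(\theta-\bar\theta_n)+R_n(\theta).
\]
Suppose that $n^{-1/2}\leq h=o(1)$ and $|x-\bar\theta_n|=O_P(h)$. All points used in a step are then within $O_P(h)$ of $\theta_0$. The difference formulas are exact for a quadratic. So in either setting, Condition E shows that a full step has
\begin{equation}\label{Ierr}
|\widehat I-\Io|=O_P(h+n^{-2r}/h)=o_P(1).
\end{equation}
For either kind of step, $|\widehat g+\Io(x-\bar\theta_n)|=O_P(h|\widehat I-\Io|+h^2+n^{-2r})$. By (\ref{update}),
\begin{equation}\label{xerr}
|x^+-\bar\theta_n|=O_P\big(h|\widehat I-\Io|+h^2+n^{-2r}\big).
\end{equation}

Consider a cycle that starts with step size $h_0$ and error $O_P(h_0)$. If $h_0<n^{-1/4}$, its full step leaves an error $O_P(h_0^2+n^{-2r})$, and the procedure stops. If $h_0\geq n^{-1/4}$, then $|\widehat I-\Io|=O_P(h_0)$, and the step of size $h_0^i$ leaves an error $O_P(h_0^{i+1}+n^{-2r})$.

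Now $n^{-2r}=o(n^{-1/2})$, and all step sizes are fixed powers of $n$. So the error is of the order of the next step size as long as the procedure continues, and is $o_P(n^{-1/2})$ when it stops. The number of cycles begun is at most the least $j$ with $\psi(k+1)^j>1/2$. This proves (\ref{ub}). \qed

\subsection{A Lower Bound for Minimizing Exponential Sums}

Fix $b\in\Delta$, $z_0\in\Theta$ and $0<\delta\leq1$. Let $\F_j$ be the span of the functions $e^{\theta'(w-b)}$, $w\in\mathcal W_j$. Identify $\F_J$ with $\R^p$ through the coefficients, and let $|E|$ be the Euclidean norm of the coefficients of $E$. On $\Theta$, each $E\in\F_J$ and its first two derivatives are bounded by $C|E|$.

Let $\K$ be the set of $f\in\F_J$ whose coefficients lie in $(1/(3p),3/p)$ and which have a stationary point $\theta_f\in\Theta$ with $|\theta_f-z_0|\leq\delta$. For $f\in\K$ we have $c^{-1}I\preceq\nabla^2f\preceq cI$ on $\Theta$. Hence $\theta_f$ is the unique minimizer, and it depends smoothly on $f$ in a neighborhood of $\K$.

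\begin{proposition}\label{core}
Let $1\leq m\leq D-2$ and $A=A_m$. Let $\Gamma\geq(2J)^{c}$, with $c$ sufficiently large, and put
\[
\kappa_j=\big(\delta\,\Gamma^{-50d^3}\big)^{A^{j-1}},\qquad 1\leq j\leq J.
\]
If a deterministic procedure makes $D-1+(J-1)m$ evaluations of $f$ in $\Theta$ and outputs $T$, then
\[
\Leb\{f\in\K:\ |T-\theta_f|\leq\Gamma^{-2}\kappa_J\}\leq C^p\delta^d/\Gamma .
\]
\end{proposition}

\begin{proof}
Only finitely many constants $C$ occur below, and none depends on $\Gamma$. We take $\Gamma$ larger than all of them.

\medskip\noindent{\it Step 1. A Gaussian reference measure.}
Give $\F_J$ the inner product with norm
\[
\|E\|^2=|E|^2+\delta^{-2}|\nabla E(z_0)|^2,
\]
and let $\nu$ be the corresponding standard Gaussian measure. The map $E\mapsto\nabla E(z_0)$, in coefficients, has $d$ singular values at least $1/c$. Also $\|f\|\leq c$ on $\K$. So the Lebesgue density of $\nu$ is at least $C^{-p}\delta^{-d}$ on $\K$. It suffices to show that the set in the proposition has $\nu$-measure at most $C/\Gamma$. Note for later use that, for $f\in\K$,
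\begin{equation}\label{norms}
\|E\|\leq C\big(|E|+|\nabla E(\theta_f)|/\delta\big).
\end{equation}

Extend the procedure arbitrarily to all of $\F_J$. Regard each evaluation in setting G as $d+1$ consecutive scalar queries, so that every query is a linear functional of $f$. Divide the evaluations into $J$ blocks: the first has $D-1$ evaluations and the others have $m$. Let $t_j$ be the number of scalar queries in the first $j$ blocks, with $t_0=0$. Each block has at most $2d^2$ scalar queries.

Let $V_t^j$ be the subspace of $\F_j$ annihilated by the first $t$ queries. Equip it with a measurably chosen $\|\cdot\|$-orthonormal basis. The first $t$ answers determine both $V_t^j$ and $V_{t+1}^j$. By induction on $t$, they also determine the component of $f$ orthogonal to $V_t^J$, and given them the component in $V_t^J$ is standard Gaussian under $\nu$.

\medskip\noindent{\it Step 2. The exceptional set.}
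Let a unit vector $F\in V_t^J$ and a function $\phi(\theta)$ be determined by the first $t$ answers. Suppose that $\phi=\phi_1/\phi_2$ with $\phi_2>0$, where $\phi_1,\phi_2$ are polynomials of degree at most $cJ$ in $\theta$ and the exponentials $e^{\theta_1/q},\ldots,e^{\theta_d/q},e^{-b'\theta}$. Write $H=\nabla^2f(\theta_f)$. A dot will denote the derivative as $f$ moves in the direction $F$:
\[
\dot\theta=-H^{-1}\nabla F(\theta_f),\qquad\dot\phi=\nabla\phi(\theta_f)'\dot\theta .
\]
We claim that, for every $a>0$,
\begin{equation}\label{tame}
\nu\{f\in\K:\ |\phi(\theta_f)|\leq a,\ |\dot\phi|>\Gamma a\}\leq C/\Gamma .
\end{equation}
Condition on the first $t$ answers and on the component $f_0$ of $f$ orthogonal to $F$. Then $f=f_0+xF$ with $x$ standard normal. For $y\in\R$, consider the following system in $(\theta,x)$:
\[
\nabla f_0(\theta)+x\nabla F(\theta)=0,\qquad\phi_1(\theta)-y\phi_2(\theta)=0 .
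\]
At a solution with $f\in\K$, the Jacobian determinant is $\phi_2\dot\phi\det H$. By (\ref{khov}), at most $C$ values of $x$ have $f\in\K$, $\phi(\theta_f)=y$ and $\dot\phi\neq0$. The change of variables formula gives
\[
\int1\{f\in\K,\ |\phi(\theta_f)|\leq a\}\,|\dot\phi|\,dx\leq2aC .
\]
The normal density is at most one, so Markov's inequality proves (\ref{tame}).

For $t_{j-1}\leq t\leq t_j$, define the surjection
\[
L_t^j(\theta):V_t^j\oplus\R^d\to\R^d,\qquad(E,y)\mapsto\nabla E(\theta)+\kappa_jy,
\]
and let $\Pi_t^j(\theta)$ be the orthogonal projection onto its kernel. The formula $\Pi=I-L'(LL')^{-1}L$ shows that the entries of $\Pi_t^j$ are ratios of the permitted form. They are bounded by one. Apply (\ref{tame}), for every $j$ and every basis vector $F$ of $V_t^j$, in the following cases:
\begin{itemize}
\item[(A)] $t_{j-1}\leq t<t_j$, $\phi$ is an entry of $\Pi_{t+1}^j$, and $a=1$;
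\item[(B)] $t=t_j$, $\phi=F$, and $a=\kappa_j^2/\Gamma^2$;
\item[(C)] $j=J$, $t=t_J$, $\phi(\theta)=\theta_i-T_i$ for $1\leq i\leq d$, and $a=\kappa_J/\Gamma^2$.
\end{itemize}
There are at most $C$ applications, so the exceptional sets have total measure at most $C/\Gamma$. Fix $f\in\K$ outside them, and write $\theta^*=\theta_f$. We shall prove by induction that
\begin{equation}\label{claim}
\sup\{|\nabla E(\theta^*)|:\ E\in V_{t_j}^j,\ \|E\|\leq1\}>\kappa_j,\qquad1\leq j\leq J .
\end{equation}
This is enough. Indeed, (\ref{claim}) with $j=J$ gives a basis vector and a coordinate in (C) with $|\dot\phi|\geq\kappa_J/C>\Gamma a$. Hence $|T-\theta^*|>\kappa_J/\Gamma^2$.

\medskip\noindent{\it Step 3. Progress within one block.}
Suppose that (\ref{claim}) fails for a given $j$. We drop the superscript $j$ and evaluate all derivatives at $\theta^*$. For $t_{j-1}\leq t\leq t_j$, let $Z_t:V_t\to\R^d$ be the map $E\mapsto\nabla E$, and put
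\[
\Sigma_t=L_tL_t'=Z_tZ_t'+\kappa_j^2I .
\]
These matrices decrease with $t$, their successive differences have rank at most one, and $\Sigma_{t_j}\preceq2\kappa_j^2I$.

Take $E\in V_{t_j}$ and $t_{j-1}\leq t<t_j$. The vector $\xi=(E,-\nabla E/\kappa_j)$ lies in the kernel of $L_{t+1}$, and has norm at most $\sqrt2\|E\|$. Differentiate the identity $L_{t+1}\Pi_{t+1}=0$ in a direction $F\in V_t$, and apply the result to $\xi$. This gives
\[
(\nabla^2E)H^{-1}Z_tF=L_{t+1}\dot\Pi_{t+1}\xi .
\]
By (A), the linear map $F\mapsto\dot\Pi_{t+1}\xi$ has norm at most $C\Gamma\|E\|$. Using also $|\nabla^2E|\leq C\|E\|$ and $\kappa_j^2I\preceq\Sigma_{t+1}$, we obtain
\begin{equation}\label{flat}
(\nabla^2E)H^{-1}\S_tH^{-1}(\nabla^2E)\preceq C\Gamma^2\|E\|^2\,\Sigma_{t+1},\qquad\text{where }\S_t=\Sigma_t.
\end{equation}

Suppose in addition that $\Sigma_{t_{j-1}}\succeq\sigma^2I$, and that on some $s$-dimensional subspace of $V_{t_j}$ we have
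\[
\|E\|\leq\Lambda|\nabla^2E|,\qquad\Lambda\geq1 .
\]
Choose $E_1,\ldots,E_s$ in this subspace so that the symmetric matrices $B_i=H^{-1/2}(\nabla^2E_i)H^{-1/2}$ are orthonormal. Then $\|E_i\|\leq c\Lambda$. By (\ref{flat}), Lemma \ref{ellipsoid} applies to the matrices $H^{-1/2}\Sigma_tH^{-1/2}$, with $R=\Gamma^3\Lambda^2$ and $M=t_j-t_{j-1}$. It yields
\begin{equation}\label{block}
\log\frac{\sigma^2}{\Gamma\kappa_j^2}\leq\frac{8Md}{s}\log(\Gamma^4\Lambda^2).
\end{equation}
In each block we shall find $\sigma$, $s$ and $\Lambda$ that contradict (\ref{block}). We use the coordinates
\[
u_i(\theta)=q\{e^{(\theta_i-\theta_i^*)/q}-1\},\qquad1\leq i\leq d .
\]
They satisfy $u(\theta^*)=0$, $\nabla u(\theta^*)=I$, and $|u_i|\leq1$ on $\Theta$. Below, $Q$ is a polynomial of degree at most two, and $|Q|$ is the norm of $(Q(0),\nabla Q(0),\nabla^2Q)$.

\medskip\noindent{\it Step 4. The first block.}
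Suppose that (\ref{claim}) fails for $j=1$. With $\omega(\theta)=e^{-b'(\theta-\theta^*)}$, the space $\F_1$ consists of the functions $\omega Q(u)$. The map from $E\in\F_1$ to its value, gradient and Hessian at $\theta^*$ is thus an isomorphism, with inverse of norm at most $C$. The function $\omega\,y'u$ has gradient $y$ at $\theta^*$ and norm at most $C|y|/\delta$. So we may take $\sigma=\delta/\Gamma$.

The space $V_{t_1}^1$ contains some $E\neq0$. In setting V, this is because $\dim\F_1=D$. In setting G, take $Q$ to be the square of a nonzero affine function vanishing at $u(z)$ for the $d$ evaluation points $z$.

The element of $\F_1$ with value one and zero gradient and Hessian at $\theta^*$ is
\[
E^\circ=\omega\Big\{1+b'u+\tfrac12(b'u)^2-\frac1{2q}\sum_ib_iu_i^2\Big\}.
\]
Since $1+x+x^2/2\geq1/2$ and $b\in\Delta$, we have $E^\circ\geq\omega/4$ on $\Theta$. Moreover,
\[
|E-E(\theta^*)E^\circ|\leq C(|\nabla E|+|\nabla^2E|).
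\]
Because $E$ vanishes at the first evaluation point, the same bound follows for $|E(\theta^*)|$, and then for $|E|$. By (\ref{norms}) and the failure of (\ref{claim}),
\[
\|E\|\leq C|\nabla^2E|+C(\kappa_1/\delta)\|E\| .
\]
Absorbing the last term, we may take $s=1$ and $\Lambda=\Gamma$. As $M\leq2d^2$, inequality (\ref{block}) gives $100d^3-3\leq96d^3$, which is false.

\medskip\noindent{\it Step 5. The later blocks.}
Suppose that (\ref{claim}) holds for $j-1$ and fails for $j$. Write $\kappa=\kappa_{j-1}$, so that $\kappa_j=\kappa^A$ and $\kappa\leq\delta\Gamma^{-4}$.

Some basis vector $\pi$ of $V_{t_{j-1}}^{j-1}$ has $|\nabla\pi(\theta^*)|>\kappa/\sqrt p$. In case (B) with $F=\pi$, we have
\[
|\dot\phi|=\nabla\pi'H^{-1}\nabla\pi>\kappa^2/\Gamma=\Gamma a .
\]
Therefore
\begin{equation}\label{pi}
|\pi(\theta^*)|>\kappa^2/\Gamma^2\geq\kappa^3 .
\end{equation}
For $Q$ with $Q(0)=0$, let $E=\pi Q(u)\in\F_j$. By the product rule, $E\in V_{t_{j-1}}^j$ in either setting. We have $\|E\|\leq C|Q|/\delta\leq|Q|/\kappa$, and at $\theta^*$,
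\begin{equation}\label{jets}
\nabla E=\pi(\theta^*)\nabla Q(0),\qquad|\nabla^2E-\pi(\theta^*)\nabla^2Q|\leq C|\nabla Q(0)| .
\end{equation}
Taking $Q$ linear shows that we may use $\sigma=\kappa^4$.

Next we count the $Q$ for which $E$ is also annihilated by block $j$. Put $\gamma=1-m/D$, so that $\gamma D\geq2$. In setting V, these $Q$ form a space of dimension $s\geq D-1-m\geq\gamma D/2$, and $M\leq D$. In setting G, the affine functions of $u$ that vanish at the $m$ new points form a space of dimension at least $\gamma D$. Quadratic forms in these functions vanish there together with their gradients. After imposing $Q(0)=0$, we have
\[
s\geq\gamma D(\gamma D+1)/2-1\geq\gamma^2D^2/2,\qquad M\leq D^2 .
\]
Thus $M/s\leq2/\gamma^2$ in both settings.

For such $Q$, the failure of (\ref{claim}), together with (\ref{pi}) and (\ref{jets}), gives
\[
|\nabla Q(0)|\leq\kappa^{A-4}|Q|\leq\kappa^4|Q| .
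\]
It follows from (\ref{jets}) that
\[
|\nabla^2E|\geq(\kappa^3/2-C\kappa^4)|Q|\geq\kappa^4|Q|\geq\kappa^5\|E\| .
\]
So we may take $\Lambda=\kappa^{-5}$. Dividing (\ref{block}) by $\log(1/\kappa)$ gives $2A-9\leq176d/\gamma^2$. This contradicts $A=100d/\gamma^2$, and proves (\ref{claim}).
\end{proof}

\subsection{Proofs of Theorem \ref{lower} and Corollary \ref{main}}

Let $J=1+\lfloor\log\{1/(2\psi)\}/\log A_m\rfloor$, so that $\psi A_m^{J-1}\leq1/2$. Consider a procedure violating (\ref{lb}). By adding evaluations, we may assume that it makes exactly $D-1+(J-1)m$. Draw $v$ and the data as in Lemma \ref{transfer}. Fix constants $K$ and $\Gamma$, and put $\delta=Kn^{-\psi}$.

By (\ref{prof}), an evaluation of $\Sn$ is a function of the corresponding evaluation of $f_n$. Fix the random seed. For each $b$ and each grid point $z_0$, Proposition \ref{core} applies to the procedure started from $z_0$. Let $\mathcal B_b$ be the union over $z_0$ of the sets bounded there. The grid has at most $cn^{\psi d}$ points, so
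\[
\Leb(\mathcal B_b)\leq C^pK^d/\Gamma .
\]
If $\Omega$ occurs, $|\widehat\theta_n^{(0)}-\widehat\theta_n|\leq\delta$ and $|T_n-\widehat\theta_n|\leq\Gamma^{-2}\kappa_J$, then $\tau\in\mathcal B_{\bar W}$. Apply Lemma \ref{transfer} and average over the seed:
\begin{equation}\label{final}
P\big(|T_n-\widehat\theta_n|\leq\Gamma^{-2}\kappa_J\big)\leq\frac{(CK)^{p+2d}}\Gamma+\frac c{K^2}+P\big(|\widehat\theta_n^{(0)}-\widehat\theta_n|>\delta\big)+o(1).
\end{equation}
Both $\widehat\theta_n^{(0)}$ and $\widehat\theta_n$ are $n^\psi$-consistent under each $P_v$. By Fatou's lemma and dominated convergence, the upper limit of the right side can be made arbitrarily small by choosing first $K$ and then $\Gamma$ large.

For these fixed choices, $\Gamma^{-2}\kappa_J$ is a positive constant times $n^{-\psi A_m^{J-1}}\geq n^{-1/2}$. If $T_n$ is efficient under $P_v$, then $T_n-\widehat\theta_n=o_P(n^{-1/2})$ by Lemma \ref{regular}. The lower limit of the left side of (\ref{final}) is therefore at least the probability of the set of such $v$. That set must be null, which proves Theorem \ref{lower}. An initial estimate of the required kind exists, since we may round $\widehat\theta_n$ to the grid.

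For Corollary \ref{main}(i), take $k=1$ in (\ref{ub}) and any $m$ in (\ref{lb}). For (ii), note that $D'\leq2D/d$. Take $k=d$, for which a cycle costs at most $3D$, and $m=\lfloor D/2\rfloor$, for which $A_m\leq400d\leq d^{10}$. For (iii), take
\begin{equation}\label{choice}
k=\lceil d/\log d\rceil,\qquad m=\lfloor D(1-1/\log d)\rfloor .
\end{equation}
As $d\to\infty$, both $D+(k-1)D'$ and $m$ are asymptotic to $D$, and both $\log(k+1)$ and $\log A_m$ are asymptotic to $\log d$. \qed

\subsection{Proofs of Theorem \ref{scratch} and Corollary \ref{numerical}}

(i) Maximize $\Sn$ over a grid of mesh $\rho_n=1/\log\log\log n$. This takes $o(\log\log n)$ evaluations. By E, the grid point nearest to $\theta_0$ has value at least $\Sn(\theta_0)-O_P(n\rho_n^2)$. The maximizer $x$ is therefore consistent by U, and a second use of E gives $x-\theta_0=O_P(\rho_n)$.

The number of steps will now grow with $n$, so we must absorb constants. Put $l_n=\rho_n^{-1/4}$, and choose $k$ to attain $a^+$. A cycle starting with $h_0$ uses the step sizes $h_i=h_0(l_nh_0)^i$, $0\leq i<k$, and the next cycle starts with $h_k$. Begin with $h_0=\rho_n^{1/2}$. Stop when the next step size would be smaller than $n^{-1/3}$.

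Work on an event where the initial error is at most $\rho_n^{1/2}$, and where $L_n$ and $\sqrt n|\bar\theta_n-\theta_0|$ are bounded by a fixed constant. Its probability can be made arbitrarily close to one. On this event, (\ref{Ierr}) and (\ref{xerr}) hold with a single constant whenever $|x-\bar\theta_n|\leq h$. As in the proof of Theorem \ref{upper}, for large $n$ the step of size $h_i$ leaves an error at most
\[
O(h_0h_i+n^{-2r})\leq\max(h_{i+1},n^{-1/3}).
\]
By induction, the result is $n^{1/3}$-consistent. Since $l_nh_k=(l_nh_0)^{k+1}$, there are at most $\log\log n/\log(k+1)+O(1)$ cycles. One more full step, of size $n^{-1/3}$, gives efficiency.

(ii) Choose $m$ to attain $a^-$. Put $J=1+\lceil a\log\log n/m\rceil$, $z_0=0$, $\delta=1$, $K=J$ and $\Gamma=\exp(J^{d+1})$. The derivation of (\ref{final}) applies with this single value of $z_0$. Its right side tends to zero, because $\log\{(CK)^{p+2d}\}=O(J^d\log J)$. Moreover, $A_m^{J-1}=O\{(\log n)^{a/a^-}\}$, so that $\Gamma^{-2}\kappa_J=n^{-o(1)}$. For each $n$, choose a value of $v$ at which the probability in (\ref{final}) is at most its average. Since $\widehat\theta_n-\theta_0=O_P(n^{-1/2})$ along this sequence, the claim follows.

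(iii) The choices (\ref{choice}) give $a^+\leq\{1+o(1)\}D/\log d$ and $a^-\geq\{1-o(1)\}D/\log d$. Parts (i) and (ii) give $a^-\leq a^+$.

The upper bound in Corollary \ref{numerical} is the argument in (i) without the stochastic terms. Use the mesh $1/\log\log\log(1/\epsilon)$, and stop when the next step size is below $\epsilon$. For the lower bound, take $b=b_0$. The functions with coefficients in $\mathcal V$ belong to $\mathcal C$ for every $J$. Choose $J$, $\Gamma$, $z_0$ and $\delta$ as in (ii), with $1/\epsilon$ in place of $n$. By Proposition \ref{core}, for each seed a method with at most $a\log\log(1/\epsilon)$ evaluations succeeds on a fraction at most $C^p/\Gamma=o(1)$ of $\mathcal V$. Averaging over the seed completes the proof. \qed

\subsection{Proof of Theorem \ref{param}}

Let $g(\xi,z)$ be smooth on $\Xi\times O$, where $\Xi$ is a manifold of dimension at most $2d$. Suppose that each $g(\xi,\cdot)$ is analytic and not identically zero. At any zero of $g$ there is then a multi-index $\alpha$ with $\partial_z^\alpha g=0$ and $\nabla_z\partial_z^\alpha g\neq0$. Hence the set
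\[
\{(\xi,z_1,\ldots,z_{2d+1}):\ g(\xi,z_i)=0\text{ for all }i\}
\]
is covered by countably many submanifolds of codimension $2d+1$. Its projection on $O^{2d+1}$ has measure zero.

Apply this first to $g=\mu(\theta,z)-\mu(\vartheta,z)$, with $\theta\neq\vartheta$. The values of $g$ at $z=\theta$ and $z=\vartheta$ differ by a sum of two positive Kullback--Leibler divergences, so $g$ is not identically zero in $z$. Apply it next to $g=y'\nabla_\theta\mu(\theta,z)$, with $|y|=1$. Differentiating the identity $\nabla_z\mu(\theta,\theta)=0$ shows that $\nabla_zg=I(\theta)y\neq0$ at $z=\theta$, where $I(\theta)$ is the Fisher information.

For almost all choices of the points, $\theta\mapsto(\mu(\theta,z_i))_{i\leq2d+1}$ is therefore an injective immersion of $O$. Its restriction to the compact set $\Theta$ has a Lipschitz inverse. Since $n^{-1}\Sn(z_i)-\mu(\theta_0,z_i)=O_P(n^{-1/2})$, the minimum distance estimate $x$ is $\sqrt n$-consistent. Now make one short step in setting V, with $h=n^{-1/2}$ and $\widehat I=I(x)$. By (\ref{xerr}), the result is efficient. \qed

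\end{document}
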